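# A strongly convergent projection method with nearly optimal accuracy dependence for Lipschitz pseudomonotone bilevel variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bilevel variational inequality on a closed convex subset $C$ of a real Hilbert space. The lower problem is solvable and its cost mapping $F$ is pseudomonotone and Lipschitz continuous on $C$. The upper cost mapping $G$ is strongly monotone and Lipschitz continuous, with condition number $\kappa$. We give a projection method that converges strongly without weak continuity of $F$. If the assumptions on $F$ hold on the whole space, the method finds one point with lower residual at most $\varepsilon$ and upper gap at most $\delta$. It evaluates $F$ only $O(\varepsilon^{-2}\log(1/\varepsilon))$ times, with a constant that is polynomial in $\kappa$ and independent of $\delta$, and it evaluates $G$ only $O(\kappa\log(\kappa/\delta))$ times. No error bound is assumed, and $G$ need not be a gradient. In high dimension, every deterministic or randomized method needs order $\varepsilon^{-2}/\log^2(1/\varepsilon)$ evaluations of $F$ in the worst case. Only evaluations are counted: projections onto $C$ intersected with half-spaces or with an ellipsoid are taken to be exact.

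**Keywords:** Variational inequality, bilevel, closed half-spaces, pseudomonotone, strongly monotone, oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. For $F:C\to H$, the problem $VI(C,F)$ asks for
$$x^*\in C\quad\text{with}\quad \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C. \tag{1.1}$$
Write $S=Sol(C,F)$ for its solution set. Given a second mapping $G:C\to H$, the bilevel problem $BVI(C,G,F)$ asks for
$$u\in S\quad\text{with}\quad \langle G(u),p-u\rangle\ge0\quad\forall p\in S. \tag{1.2}$$

This model includes minimum-norm solutions and equilibrium selection. Since $S$ is unknown, a computed point makes an error at each level. This paper bounds both errors at the same point when $F$ is only pseudomonotone.

## 2. Overview of related research

Let $\Pi_P$ denote the metric projection onto $P$. Methods for (1.2) usually combine Korpelevich's extragradient step [9] with a vanishing step along $-G$; see [2, 16]. The starting point of this paper is the scheme of [1]:
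$$y^k=\Pi_C(x^k-\xi_kF(x^k)),\quad z^k=\Pi_{H_k}(x^k-\nu\xi_kF(y^k)),\quad x^{k+1}=z^k-\alpha_k\tau G(z^k),$$
where $H_k$ is an enlarged half-space containing $C$. Theorem 3.1 of [1] states strong convergence when $F$ is pseudomonotone, weakly continuous and Lipschitz, and $G$ is strongly monotone and Lipschitz. It gives no rate.

For the single problem (1.1) with $F$ pseudomonotone and Lipschitz, Dang and Lan [6] reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps. Rates for both levels of (1.2) are due to Kaushik and Yousefian [8], Samadi and Yousefian [14], Marques Alves, Chen and Fukuda [11], and Boţ, Chenchene, Csetnek and Hulett [4]. These works assume that $F$ is monotone, and they estimate the upper gap at an average of iterates. I have found no such two-level result in the literature for pseudomonotone $F$ and a general strongly monotone $G$.

Averaging is the obstacle. On $\mathbb R$, every $F$ with $xF(x)>0$ for $x\ne0$ is pseudomonotone, so $F$ can be tiny at two points and large between them. The method below overcomes this by testing each point before it enters the average. A failed test gives a deep cut. Passed tests guarantee that a point of small residual lies next to the average. The tests use a norm stretched along $G$, which keeps their cost bounded as the upper gap shrinks.

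Several ingredients are borrowed.

- Procedure A uses the half-space of Solodov and Tseng [15], Haugazeau's reprojection of an anchor [7], and accumulated cuts as in Ye and He [18].
- Step 3 uses the operator extrapolation of Kotsalis, Lan and Li [10].
- Procedure B uses normalized steps, as in [13], and a regret estimate in terms of variation, as in [19].
- Inequality (3.8) is a quantitative form of a perturbation argument in Vuong [17] and in [1, Lemma 3.6].
- The lower bounds hide coordinates in the manner of [12, 13].

## 3. Research content

**Definition 3.1.** On a set $P$, a mapping $F$ is *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for all $x,y\in P$. A mapping $G$ is *$\beta$-strongly monotone* if $\langle G(x)-G(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in P$.

Let $L>0$ and $L_G$ be Lipschitz constants of $F$ and $G$, and put $\kappa=L_G/\beta\ge1$.

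**Definition 3.2.** The *lower residual* and the *upper gap* of $y\in C$ are
$$r(y)=2L\Big\|y-\Pi_C\Big(y-\frac{F(y)}{2L}\Big)\Big\|,\qquad \Gamma(y)=\sup_{p\in S}\Big\{\langle G(p),y-p\rangle+\frac\beta8\|y-p\|^2\Big\}.$$

The usual outer gap [4, 14] omits the quadratic term, so it is at most $\Gamma$. Taking $p=u$ gives
$$\tfrac\beta8\|y-u\|^2\le\Gamma(y)+\|G(u)\|\operatorname{dist}(y,S).$$
Thus $y=u$ exactly when $r(y)=0$ and $\Gamma(y)\le0$. The function $r$ is $5L$-Lipschitz. Also $r(y)\le\|F(y)+v\|$ for every $v$ in the normal cone $N_C(y)$, because $y=\Pi_C(y+v/(2L))$.

Dividing $G$, $\beta$ and the upper tolerances by $L_G$ does not change the problem. **In the algorithm and the proofs we therefore take $L_G=1$ and $\beta=1/\kappa$.**

### 3.1. Algorithm 1

The algorithm calls two procedures.

**Procedure A$(P,Q,a,\tau)$**, for closed convex sets $Q\subset P\subset C$. Compute
$$x=\Pi_Q(a),\qquad \tilde x=\Pi_P\Big(x-\frac{F(x)}{2L}\Big),\qquad e=2L(x-\tilde x)-F(x)+F(\tilde x).$$
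If $2L\|x-\tilde x\|\le\tau$, return $(x,\tilde x,Q)$. Otherwise replace $Q$ by $\{p\in Q:\langle e,p-\tilde x\rangle\le0\}$ and repeat.

**Procedure B$(w)$**, with $\rho,d,N$ and the norm $|\cdot|$ defined below. Put
$$P=\{z\in C:|z-w|\le\rho\},\quad M=\|F(w)\|+Ld,\quad \sigma=\frac{\rho}{2L\sqrt N},\quad z_0=w.$$
For $i=0,\dots,N$ compute
$$g_i=M\frac{F(z_i)}{\|F(z_i)\|},\qquad z_{i+1}=\Pi_P(z_i-\sigma g_i).$$
Return the affine function $\ell(p)=\frac1N\sum_{i=1}^N\langle g_i,z_i-p\rangle$. If some $F(z_i)=0$, stop and return $\ell\equiv0$.

**Initialization.** Choose $x^0\in C$ and tolerances $\varepsilon_n,\delta_n>0$. Set $Q=C$, $n=1$, and
$$\omega=1+\frac\beta4,\qquad \rho=\frac1{6400\kappa^4},\qquad m=\min\{j\in\mathbb N:\omega^{1-j}\le\rho\}.$$

**Step 1.** Run A$(C,Q,x^{n-1}-\beta G(x^{n-1}),\varepsilon_n/2)$. Call its first output $x^n$ and the returned set $Q_n$. Put $Q=Q_n$, $y=x^n$ and
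$$h=\max_{p\in Q}\Big\{\langle G(y),y-p\rangle-\frac{3\beta}4\|y-p\|^2\Big\}. \tag{3.1}$$
The maximum is attained at $\Pi_Q(y-\frac{2\kappa}3G(y))$.

**Step 2.** If $h\le\delta_n$, go to Step 5. Otherwise begin a *stage* with
$$d=20\sqrt{\kappa^3h},\quad |z|^2=\frac{\|z\|^2}{d^2}+\frac{\langle G(y),z\rangle^2}{d^4},\quad N=\Big\lceil\Big(\frac{1100L(d+\|G(y)\|)}{\rho\,\varepsilon_n}\Big)^2\Big\rceil .$$
The stage is *coarse* if $Ld>\varepsilon_n/40$ and *fine* otherwise. All projections refer to the original norm.

**Step 3.** Put $w^{-1}=w^0=y$. For $k=0,\dots,m-1$, set
$$b^k=G(w^k)-G(w^{k-1}),\qquad a^k=w^k-\tfrac12\big(G(w^k)+b^k/\omega\big),$$
and do the following.

- (a) Compute the *candidate* $w=\Pi_Q(a^k)$. If $|w-y|>1$, go to Step 5.
- (b) In a coarse stage, compute $\ell=\mathrm B(w)$ and replace $Q$ by $\{p\in Q:\ell(p)\ge0\}$. If now $|\Pi_Q(a^k)-w|>\rho/2$, return to (a).
- (c) Set $w^{k+1}=w$.

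**Step 4.** Put $\bar w=\sum_{k=1}^m\omega^kw^k\big/\sum_{k=1}^m\omega^k$. In a fine stage let $y'=\bar w$. In a coarse stage let $y'$ be the second output of A$(P',P',\bar w,Ld/\sqrt N)$, where
$$P'=\{z\in C:|z-\bar w|\le2\rho\};$$
this call does not change $Q$. Replace $(y,h)$ by $(y',h/(2\kappa))$ and go to Step 2.

**Step 5.** Output $y^n=y$, increase $n$ by one, and go to Step 1.

The convergence proof uses two preliminary lemmas. The first collects standard facts; see [5] for (a) and [3] for the rest.

**Lemma 3.1.** Let $P$ be nonempty, closed and convex.

- (a) If $F$ is continuous and pseudomonotone on $P$, then $Sol(P,F)=\{p\in P:\langle F(z),z-p\rangle\ge0\ \forall z\in P\}$. This set is closed and convex, and it is nonempty if $P$ is bounded.
- (b) If $G$ is $\beta$-strongly monotone and $1$-Lipschitz on $P$, then $I-\beta G$ is a $\sqrt{1-\beta^2}$-contraction, and $VI(P,G)$ has exactly one solution.
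- (c) If closed convex sets $Q_n$ decrease to $P$ and $a_n\to a$ in norm, then $\Pi_{Q_n}a_n\to\Pi_Pa$ in norm.
- (d) If $P$ meets the interior of a closed convex set $E$, then $N_{P\cap E}=N_P+N_E$ on $P\cap E$.

**Lemma 3.2.** Let $F$ be pseudomonotone and $L$-Lipschitz on $P$, and let $p\in Q\cap Sol(P,F)$. Then Procedure A never removes $p$, and it stops within $1+36L^2\|a-p\|^2/\tau^2$ passes. At termination, $e\in F(\tilde x)+N_P(\tilde x)$ and $\|e\|\le\frac32\tau$.

*Proof.* The definition of $\tilde x$ gives $e-F(\tilde x)\in N_P(\tilde x)$. Hence $\langle e,p-\tilde x\rangle\le0$ by Lemma 3.1(a). Moreover,
$$\langle e,x-\tilde x\rangle\ge L\|x-\tilde x\|^2,\qquad \|e\|\le3L\|x-\tilde x\|.$$
If the procedure continues, the next point $x'$ therefore satisfies $\|x'-x\|\ge\|x-\tilde x\|/3>\tau/(6L)$. Since the sets decrease,
$$\|a-p\|^2\ge\|a-x'\|^2\ge\|a-x\|^2+\|x'-x\|^2.$$
This bounds the number of passes. ∎

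### 3.2. Convergence

**Theorem 3.1.** Assume:

- $(A_1)$ $S\ne\emptyset$;
- $(A_2)$ $F$ is pseudomonotone and $L$-Lipschitz on $C$;
- $(A_3)$ $G$ is $\beta$-strongly monotone and $L_G$-Lipschitz on $C$.

Let $u$ be the unique solution of $BVI(C,G,F)$, and put
$$\Delta=\max\{\|x^0-u\|,\ \|G(u)\|/\beta\},\qquad K_n=L\Delta/\varepsilon_n .$$
Then the following hold, with an absolute constant $c$.

1. Iteration $n$ of Algorithm 1 ends with $\Gamma(y^n)\le\delta_n$. It uses at most
$$c\big(1+\kappa^{21}K_n^2\log(2\kappa+K_n)\big)\ \text{ evaluations of }F$$
and at most
$$c\,\kappa\log\big(2\kappa+L_G\Delta^2/\delta_n\big)\ \text{ evaluations of }G.$$
2. If $\varepsilon_n\to0$, then $\{x^n\}$ and $\{y^n\}$ converge strongly to $u$.
3. If $F$ is pseudomonotone and $L$-Lipschitz on all of $H$, then also $r(y^n)\le\varepsilon_n$.

The argument of [1, Lemma 3.6] also applies pseudomonotonicity at points that may lie outside $C$. Here this is needed only for assertion 3.

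*Proof.* Lemma 3.1(a) shows that $\ell\ge0$ on $S$ for every output $\ell$ of Procedure B. Together with Lemma 3.2, this gives $S\subset Q\subset C$ throughout.

We will show that at every visit to Step 2,
$$\langle G(p),y-p\rangle+\frac\beta4\|y-p\|^2\le h\qquad\forall p\in Q. \tag{3.2}$$
After Step 1 this follows from (3.1) and strong monotonicity. The next four lemmas concern one stage that begins with (3.2). Note that
$$\|z\|\le d|z|,\qquad |\langle G(y),z\rangle|\le d^2|z|.$$

**Lemma 3.3.** If the stage reaches Step 4, then (3.2) holds for $y'$, $h/(2\kappa)$ and the new set $Q$. If it exits at Step 3(a), then $\Gamma(y)\le0$.

*Proof.* For a point $p$, define
$$V_k=\omega\|w^k-p\|^2-\langle b^k,w^k-p\rangle+\tfrac12\|w^k-w^{k-1}\|^2 .$$
Since $\|b^k\|\le\|w^k-w^{k-1}\|$, we have $V_k\ge(\omega-\frac12)\|w^k-p\|^2$.

Let $w$ be any candidate at index $k$, and form $b^{k+1}$ and $V_{k+1}$ with $w$ in place of $w^{k+1}$. For $p$ in the current or any later set $Q$, the projection inequality gives
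$$\langle G(w^k)+b^k/\omega,\,w-p\rangle\le\|w^k-p\|^2-\|w-p\|^2-\|w-w^k\|^2 .$$
Substitute $G(w^k)=G(w)-b^{k+1}$ and use
$$|\langle b^k,w-w^k\rangle|\le\tfrac12\|w^k-w^{k-1}\|^2+\tfrac12\|w-w^k\|^2.$$
The result is
$$\langle G(w),w-p\rangle-\frac\beta4\|w-p\|^2+V_{k+1}\le V_k/\omega. \tag{3.3}$$

*Case 1: the stage reaches Step 4.* Let $p$ lie in the new set $Q$ and put $t=\|\bar w-p\|$. Multiply (3.3) for $w=w^{k+1}$ by $\omega^{k+1}$ and sum over $k$. Strong monotonicity, convexity of the squared norm and $V_0=\omega\|y-p\|^2$ give
$$\langle G(p),\bar w-p\rangle+\frac{3\beta}4t^2\le\omega^{1-m}\|y-p\|^2\le\rho(t+d)^2 ,$$
because $|\bar w-y|\le1$. From $|y'-\bar w|\le2\rho$ we get
$$\langle G(p),y'-\bar w\rangle\le2\rho d^2+2\rho d(t+d),\qquad \|y'-p\|^2\le2t^2+8\rho^2d^2 .$$
Adding these estimates,
$$\langle G(p),y'-p\rangle+\frac\beta4\|y'-p\|^2\le\Big(3\rho-\frac\beta4\Big)t^2+8\rho d^2\le\frac h{2\kappa}.$$

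*Case 2: the stage exits at Step 3(a).* Suppose that $\Gamma(y)>0$. Choose $p\in S$ with $\langle G(p),y-p\rangle+\frac\beta8\|y-p\|^2>0$. By (3.2),
$$\|y-p\|^2\le8\kappa h,\qquad |\langle G(p),y-p\rangle|\le h .$$
Let $w$ be any candidate. The midpoint $p'=(p+w)/2$ lies in the set for which (3.2) holds, so $\langle G(p'),y-p'\rangle\le h$. Therefore
$$\langle G(p'),p-w\rangle\le2h+2\langle G(p'),p-y\rangle\le4h+\|w-p\|\,\|y-p\|.$$
Strong monotonicity between $w$ and $p'$ now gives
$$\langle G(w),w-p\rangle\ge\frac\beta2\|w-p\|^2-4h-\|w-p\|\,\|y-p\|\ge\frac\beta4\|w-p\|^2-12\kappa^2h. \tag{3.4}$$

By (3.3) and (3.4), $V_{k+1}\le V_k/\omega+12\kappa^2h$. Put $B=\kappa^3h$. Since $V_0\le10B$ and $1-1/\omega\ge1/(5\kappa)$, induction gives $V_{k+1}\le60B$ for every candidate. Hence
$$\|w-p\|\le11\sqrt B,\qquad \|w-y\|\le14\sqrt B.$$
Inequalities (3.3) and (3.4) also give $|\langle G(w),w-p\rangle|\le60B$. Consequently
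$$|\langle G(y),w-y\rangle|\le|\langle G(w),w-p\rangle|+\|w-y\|\,\|w-p\|+|\langle G(p),p-y\rangle|+\|y-p\|^2\le223B .$$
As $d^2=400B$, every candidate satisfies $|w-y|^2\le\frac{196}{400}+(\frac{223}{400})^2<1$. This contradicts the exit. ∎

**Lemma 3.4.** For each $k$, Procedure B is called at most $1+6480\rho^{-2}$ times.

*Proof.* Let $w$ be a tested candidate and $w'$ a later tested candidate at the same index $k$. Since $w$, $w^k$ and $w^{k-1}$ lie within distance $d$ of $y$,
$$2(w-a^k)=G(y)+v\qquad\text{with }\|v\|\le7d.$$
Define $D\ge0$ by
$$D^2=\|w'-a^k\|^2-\|w-a^k\|^2=\|w'-w\|^2+\langle G(y)+v,w'-w\rangle .$$
Both terms on the right are nonnegative, because the sets $Q$ decrease. Hence $\|w'-w\|\le D$ and $|\langle G(y),w'-w\rangle|\le D^2+7dD$. It follows that
$$|w'-w|\le 8D/d+(D/d)^2.$$
Consecutive tested candidates satisfy $|w'-w|>\rho/2$, which forces $D\ge\rho d/18$.

For the first and last tested candidates, $|w'-w|\le2$, so $D^2\le4d^2+2d^2+14d^2=20d^2$. The quantities $D^2$ add along the sequence, and the bound follows. ∎

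**Lemma 3.5.** Assume the hypothesis of assertion 3, and let $w$ be accepted in a coarse stage. For every $q\in C$ with $|q-w|\le3$ there is $z\in C$ such that
$$|z-w|\le\rho,\qquad \langle F(q),z-q\rangle\le504Ld^2/\sqrt N. \tag{3.5}$$

*Proof.* If Procedure B met a zero $z_i$ of $F$, pseudomonotonicity gives $\langle F(q),z_i-q\rangle\le0$, and we take $z=z_i$. Assume that it met none.

First, $\|g_i-g_0\|\le4Ld$. Indeed, if $\|F(w)\|\le Ld$, then $\|g_i-g_0\|\le2M\le4Ld$. Otherwise
$$\|g_i-g_0\|\le2M\,\frac{\|F(z_i)-F(w)\|}{\|F(w)\|}\le4Ld.$$
For $p\in P$, the projection inequality and Young's inequality therefore give
$$\sigma\langle g_i,z_i-p\rangle\le\tfrac12\|z_i-p\|^2-\tfrac12\|z_{i+1}-p\|^2+\sigma\langle g_0,z_i-z_{i+1}\rangle+8\sigma^2L^2d^2 .$$
The point $z_1$ minimizes $\sigma\langle g_0,\cdot\rangle+\frac12\|\cdot-w\|^2$ over $P$, so $\sigma\langle g_0,z_1-z_{N+1}\rangle\le\frac12\rho^2d^2$. Summing over $i=1,\dots,N$ yields $\sigma N\ell(p)\le\frac92\rho^2d^2$, that is,
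$$\ell(p)\le9L\rho d^2/\sqrt N\qquad\forall p\in P. \tag{3.6}$$

Since $w$ was accepted, there is $w'\in C$ with $\ell(w')\ge0$ and $|w'-w|\le\rho/2$. The point $w'+\frac\rho8(q-w')$ lies in $P$. As $\ell$ is affine, (3.6) gives $\ell(q)\le72Ld^2/\sqrt N$. Thus some $i$ satisfies
$$\langle g_i,z_i-q\rangle\le72Ld^2/\sqrt N. \tag{3.7}$$

Put $z=z_i$, $\nu=F(z)/\|F(z)\|$ and $t=\langle\nu,z-q\rangle$. If $t\le0$, pseudomonotonicity gives $\langle F(q),z-q\rangle\le0$, and we are done.

If $t>0$, let $q'=q+t\nu$. Then $\langle F(z),q'-z\rangle=0$, so pseudomonotonicity on $H$ gives $\langle F(q'),z-q'\rangle\le0$. Also $\|z-q'\|\le\|z-q\|\le4d$ and $\|F(q)\|\le\|F(w)\|+3Ld$. Hence
$$\langle F(q),z-q\rangle\le\langle F(q)-F(q'),z-q'\rangle+t\|F(q)\|\le7Mt=7\langle g_i,z-q\rangle. \tag{3.8}$$
Now (3.7) gives (3.5). ∎

**Lemma 3.6.** Under the hypothesis of assertion 3, a coarse stage that reaches Step 4 produces $r(y')\le\varepsilon_n/2$.

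*Proof.* Write $|z|^2=\langle Rz,z\rangle$, with $R$ self-adjoint and positive. Then
$$\|Rz\|\le\|R\|^{1/2}|z|\le d^{-2}(d+\|G(y)\|)\,|z|.$$
Lemmas 3.1(a), 3.2 and 3.1(d) give
$$e=F(y')+v+\mu R(y'-\bar w),\qquad \|e\|\le\tfrac32Ld/\sqrt N .$$
Here $v\in N_C(y')$ and $\mu\ge0$, and we may take $\mu=0$ unless $|y'-\bar w|=2\rho$.

For each $k$ we have $|y'-w^k|\le2+2\rho\le3$. Apply Lemma 3.5 to each $w^k$ with the same point $q=y'$, and average the resulting points with the weights of Step 4. Since (3.5) is affine in $z$, we obtain $\bar z\in C$ with
$$|\bar z-\bar w|\le\rho,\qquad \langle F(y'),\bar z-y'\rangle\le504Ld^2/\sqrt N .$$
If $\mu>0$, it follows that
$$2\mu\rho^2\le\mu\langle R(y'-\bar w),y'-\bar z\rangle=\langle e,y'-\bar z\rangle+\langle F(y')+v,\bar z-y'\rangle\le505Ld^2/\sqrt N .$$
In either case,
$$r(y')\le\|F(y')+v\|\le\|e\|+2\mu\rho\,\frac{d+\|G(y)\|}{d^2}\le\frac{507L(d+\|G(y)\|)}{\rho\sqrt N}\le\frac{\varepsilon_n}2 .\qquad∎$$

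We now prove the three assertions.

*Bounds on the iterates.* By Lemma 3.1(b), $\|x-u\|\le2\Delta$ implies
$$\|x-\beta G(x)-u\|\le(1-\beta^2/2)\,2\Delta+\beta^2\Delta=2\Delta .$$
By induction, every anchor in Step 1 and every $x^n$ lies within $2\Delta$ of $u$. Thus $\|G(x^n)\|\le3\Delta$. The initial values $h_n$ of $h$ and $d_n=20\sqrt{\kappa^3h_n}$ in iteration $n$ therefore satisfy
$$0\le h_n\le3\kappa\Delta^2,\qquad d_n\le35\kappa^2\Delta .$$
A stage moves $y$ by at most $(1+2\rho)d$ and divides $d$ by $\sqrt{2\kappa}\ge\sqrt2$. So within one iteration,
$$\text{from any stage onward, } y \text{ moves by at most } 4d \text{ in total.} \tag{3.9}$$
In particular, $d+\|G(y)\|=O(\kappa^2\Delta)$ in every stage.

*Assertion 1.* Lemma 3.3 shows by induction that (3.2) always holds. Both routes to Step 5 then give $\Gamma(y^n)\le\delta_n$.

There are at most $1+\log^+_{2\kappa}(3\kappa\Delta^2/\delta_n)$ stages. Each evaluates $G$ at most $m=O(\kappa\log2\kappa)$ times, and Step 1 evaluates it twice. This gives the count for $G$.

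Step 1 evaluates $F$ at most $2+1152K_n^2$ times, by Lemma 3.2. Fine stages do not evaluate $F$. In a coarse stage, $N=O(\kappa^{12}K_n^2)$. Step 3 then costs $O(m\rho^{-2}N)$ evaluations by Lemma 3.4, and Step 4 costs $O(N)$ by Lemma 3.2. There are at most $1+\log^+_{2\kappa}(1600L^2d_n^2/\varepsilon_n^2)$ coarse stages. Multiplying these bounds gives the count for $F$.

*Assertion 2.* Let $Q_\infty=\bigcap_nQ_n\supset S$, and let $\bar u$ solve $VI(Q_\infty,G)$. Since $x^n=\Pi_{Q_n}(x^{n-1}-\beta G(x^{n-1}))$,
$$\|x^n-\bar u\|\le\sqrt{1-\beta^2}\,\|x^{n-1}-\bar u\|+\|\Pi_{Q_n}(\bar u-\beta G(\bar u))-\bar u\| .$$
The last term tends to zero by Lemma 3.1(c), so $x^n\to\bar u$. Because $r(x^n)\le\varepsilon_n/2\to0$, we have $\bar u\in S$. As $S\subset Q_\infty$, it follows that $\bar u=u$.

By Lemma 3.1(c) again, the maximizer in (3.1) converges to $\Pi_{Q_\infty}(u-\frac{2\kappa}3G(u))=u$. Hence $h_n\to0$, and (3.9) gives $\|y^n-x^n\|\le4d_n\to0$.

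*Assertion 3.* After Step 1, and after each completed coarse stage, $r(y)\le\varepsilon_n/2$ by Lemma 3.6. The fine stages come last. By (3.9), together they move $y$ by at most $\varepsilon_n/(10L)$. They therefore increase $r$ by at most $\varepsilon_n/2$. This proves the theorem. ∎

**Remark 3.1.** A single iteration suffices for prescribed tolerances. For an indefinite run, take $\varepsilon_n=2^{-n}$ and $\delta_n=\exp(-n4^n)$, so that iteration $n$ costs $O(n4^n)$ evaluations. Under the hypothesis of assertion 3, the latest output $y$ after $j$ evaluations in total then satisfies
$$r(y)=O\big(\sqrt{(\log j)/j}\big),\qquad \Gamma(y)\le e^{-c'j}.$$
The constants here depend on the problem data.

### 3.3. Sharpness

The power $K_n^2$ in Theorem 3.1 cannot be lowered, even when $G=I$.

**Proposition 3.1.** Let $J\ge4$ be an integer with $8\sqrt J\log(2J)\le L\Delta/\varepsilon$. Take $C=H=\mathbb R^J$, $G=I$ and $x^0=0$. Consider any deterministic or randomized method that evaluates $F$ at most $J/4-1$ times. There is a pseudomonotone $L$-Lipschitz mapping $F$, with $S\neq\emptyset$ and $\|u\|\le\Delta$, for which the output $y$ has $r(y)>\varepsilon$ with probability at least $1/2$.

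*Proof.* For $x\in\mathbb R^J$ put $t_0=0$ and
$$t_i(x)=\min\Big\{1,\sum_{j\le i}e^{-x_j}\Big\},\qquad \pi_i=t_i-t_{i-1},\qquad f(x)=-(2t_J(x)-1)_+\frac{\pi(x)}{\|\pi(x)\|}.$$
Then $f$ vanishes at $\log(2J)(1,\dots,1)$. If $x_i\le0$, then $\|f(x)\|=1$, and $f(x)$ is determined by $x_1,\dots,x_i$.

*Lipschitz continuity.* The mapping $\pi$ is locally Lipschitz and never zero. Almost everywhere, $d\pi_i=-\pi_i\,dx_i$ for all $i$ except the first index $k$ with $t_k=1$, if there is one. At that index, $d\pi_k=\sum_{i<k}\pi_i\,dx_i$. Thus $\|d\pi\|\le\sqrt2\|\pi\|\,\|dx\|$, and $\pi/\|\pi\|$ is $\sqrt2$-Lipschitz. Since $t_J$ is $1$-Lipschitz, $f$ is $4$-Lipschitz.

*Pseudomonotonicity.* The weights $\theta_i(x)=\pi_i(x)e^{x_i}$ have the form $(1,\dots,1,\vartheta,0,\dots,0)$ with $0<\vartheta\le1$. Any two such vectors are comparable coordinatewise. The convex function $\Phi_x(z)=\sum_i\theta_i(x)e^{-z_i}$ has value $t_J(x)$ and gradient $-\pi(x)$ at $z=x$.

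Suppose that $\langle f(y),y-x\rangle<0$. Convexity gives $\Phi_y(x)>t_J(y)>\frac12$. There are two cases.

- If $t_J(y)<1$, then all $\theta_i(y)=1$, and $t_J(x)>t_J(y)\ge\Phi_x(y)$.
- If $t_J(y)=1$, then $\Phi_y(x)>1=t_J(x)=\Phi_x(x)$. This forces $\theta(x)\le\theta(y)$ and $\theta(x)\ne\theta(y)$, so $\Phi_x(y)<1$.

In both cases $t_J(x)>\frac12$ and $\Phi_x(y)<\Phi_x(x)$. Convexity gives $\langle f(x),y-x\rangle<0$, which proves pseudomonotonicity.

*Hidden signs.* Let $\Sigma$ be a diagonal matrix of independent uniform signs $s_i$, and put
$$F(x)=2\varepsilon\,\Sigma f\big(L\Sigma x/(8\varepsilon)\big).$$
This mapping is pseudomonotone and $L$-Lipschitz, and it has a zero of norm at most $\Delta$.

Treat the output as one more query. To answer a query $x$, scan the signs in order until $s_ix_i\le0$ or all have been read. Each previously unseen sign ends the scan with conditional probability at least $1/2$. So at most $J/4$ queries reveal at most $J/2$ signs in expectation.

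With probability at least $1/2$, some sign therefore remains unseen. In that event the output has $s_iy_i\le0$ for some $i$, and $r(y)=\|F(y)\|=2\varepsilon$. Averaging over $\Sigma$ gives a fixed $F$ with the stated property. ∎

**Remark 3.2.** The count for $G$ matches a classical example. Take $C=H=\ell_2$ and $F=0$. With $T$ the right shift and $e_1$ the first unit vector, let
$$G(x)=\tfrac{L_G+\beta}2x-\tfrac{L_G-\beta}2Tx-e_1 .$$
Then $u_{i+1}=\frac{\kappa-1}{\kappa+1}u_i$. Suppose that a method starts at $0$ and keeps its queries and output in the span of the values it has seen. After $j$ evaluations its output vanishes beyond coordinate $j$, so
$$\Gamma(y)\ge\tfrac\beta8\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2j}\Delta^2.$$
Such a method needs at least $\frac{\kappa-1}4\log\frac{\beta\Delta^2}{8\delta}$ evaluations of $G$.

## 4. Conclusion

Algorithm 1 converges strongly under the hypotheses of [1, Theorem 3.1] with weak continuity removed. When $F$ is pseudomonotone and Lipschitz on $H$, it also bounds the errors of both levels at one point. For fixed $\kappa$, its worst-case number of evaluations of $F$ is optimal up to logarithmic factors in high dimension, and this number does not depend on the upper tolerance.

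The method has three limitations. Its projections are more expensive than those of [1]. The factor $\kappa^{21}$ has not been optimized. The residual bound at $y^n$ is not proved when $F$ is pseudomonotone only on $C$.
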